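\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\en}{\mathfrak{e}}
\newcommand{\ez}{{\bf e}_3}
\newcommand{\D}{{\tt D}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Optimal Reversal of a Ferromagnetic Nanowire]{Optimal Reversal of a Ferromagnetic Nanowire: Coherent Rotation and Sharp Asymptotics for Domain Walls}
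\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A ferromagnetic ring of length $L$ is to be reversed in time $T$ by a distributed field of least $L^2$-norm. The magnetization obeys the one-dimensional Landau-Lifshitz-Gilbert equation with damping $\alpha>0$ and a quadratic anisotropy with one easy axis. This problem is the continuum limit of the control problem for a chain of nanomagnetic particles whose thermal noise vanishes sufficiently fast. For fixed material parameters we determine the minimal field energy to leading order, with sharp constants, as $L,T\to\infty$ at any relative rate. If $L/\sqrt T$ has a finite positive limit, all asymptotically optimal paths nucleate equally spaced domains which grow at constant speed. If $L/\sqrt T\to\infty$, a hard axis of any fixed strength lowers the energy by the factor $\alpha/\sqrt{1+\alpha^2}$. For uniaxial materials we also prove that coherent rotation is exactly optimal if $\alpha T\le1$, for every length, and if $L\le\pi$, for every time.
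\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Consider $N$ nanomagnetic particles, placed at distance $h=L/N$ on a ring, whose magnetization ${\bf m}=(m_1,\ldots,m_N)\in(\Sp)^N$ is driven by an exterior field ${\bf u}=(u_1,\ldots,u_N)$. Rewriting the bit stored in such an element means reversing all spins within a prescribed time. We ask how much field energy this requires, and by which mechanism the minimum is achieved. The internal field $H^N_i({\bf m})$ at the $i$-th particle is the sum of
\begin{itemize}
\item the exchange force $h^{-2}(m_{i+1}-2m_i+m_{i-1})$, with indices modulo $N$,
\item the force $-\D m_i$ of anisotropy and local stray field, where $\D={\rm diag}(1,\kappa^2,0)$ and $\kappa\ge1$.
\end{itemize}
Every quadratic anisotropy with a single easy axis takes this form in suitable units and coordinates. The easy axis is $\ez$. The material is \emph{uniaxial} if $\kappa=1$, and has the \emph{hard axis} ${\bf e}_2$ if $\kappa>1$. With a damping parameter $\alpha>0$, the matrix $\Sigma(m)a:=m\times a-\alpha\,m\times(m\times a)$ and independent $\R^3$-valued Wiener processes $W_i$, the spins obey
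\begin{equation}\label{eq:sde}
{\rm d}m_i=\Sigma(m_i)\bigl(H_i^N({\bf m})+u_i\bigr)\dd t+\nu\,m_i\times\circ\dd W_i\,,\qquad m_i(0)=\ez\,.
\end{equation}
The cost of switching is the following infimum over adapted square integrable controls:
\begin{equation}\label{eq:value}
V_N^\nu:=\inf_{\bf u}\ \mathbb E\Bigl[h\int_0^T\sum_{i=1}^N|u_i|^2\dd t+\frac12\sum_{i=1}^N|m_i(T)+\ez|^2\Bigr]\,.
\end{equation}
If $N\to\infty$ and $N^2\nu\to0$, then $V_N^\nu$ converges to the value of the following problem on $\T_L:=\R/L\mathbb Z$; see Theorem~\ref{thm:limit}.

\begin{prob}\label{prob}
Let $\alpha,L,T>0$ and $\kappa\ge1$. Find the infimum $\Cm(L,T)$ of $\int_0^T\!\int_{\T_L}|u|^2\dd x\dd t$ over all $u\in L^2$ and all $\Sp$-valued $m\in H^1(0,T;L^2(\T_L))\cap L^2(0,T;H^2(\T_L))$ such that
\[
m_t=\Sigma(m)\bigl(m_{xx}-\D m+u\bigr)\,,\qquad m(0)\equiv\ez\,,\qquad m(T)\equiv-\ez\,.
\]
\end{prob}

Weak optimal controls for finite and infinite ensembles are constructed in \cite{DP,DMPV}. Jensen, Majee, Prohl and Schellnegger \cite{JMPS} prove by dynamic programming and the Hopf-Cole transformation that problems such as \eqref{eq:value} have a unique strong solution for $\nu>0$, and they simulate optimal switching for up to ten particles. The size of the minimum and the shape of the minimizer are not determined there. For one uniaxial particle without noise, both are computed by Kwiatkowski, Badarneh, Berkov and Bessarab \cite{KBBB}; see also \cite{KRV}. For wires, non-uniform reversal has been observed numerically, both under optimal fields \cite{BKB} and under thermal activation \cite{HN}. Related control energies govern large deviations and exit problems for the stochastic equation \cite{BGJ,BGL}.

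The closest rigorous results concern the Allen-Cahn equation, which is a scalar gradient flow. Kohn, Otto, Reznikoff and Vanden-Eijnden \cite{KORV} found that its action splits into a cost for nucleating interfaces and a cost for moving them. Lower bounds are proved in \cite{KRT,TW,MR}. These rest on the gradient structure, which precession destroys. We are not aware of corresponding results for Problem~\ref{prob}.

In this work we solve Problem~\ref{prob} to leading order for long wires and long times. Put
\begin{equation}\label{eq:constants}
\gamma:=\frac{\alpha}{1+\alpha^2}\,,\qquad
\beta:=\begin{cases}(1+\alpha^2)^{-1}&(\kappa=1)\,,\\ \gamma^2&(\kappa>1)\,,\end{cases}\qquad
\Phi(\ell):=\min_{n\in\{1,2,\ldots\}}\Bigl(16\gamma\,n+\frac{\beta\,\ell^2}{n}\Bigr)\,.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for fixed $\alpha>0$ and $\kappa\ge1$,
\[
\Cm(L,T)=\bigl(1+o(1)\bigr)\,\Phi\bigl(L/\sqrt T\bigr)\qquad\text{as }L,T\to\infty\,,
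\]
with no relation imposed between $L$ and $T$. If $L/\sqrt T\to\ell\in(0,\infty)$, the theorem also identifies all asymptotically optimal paths. They nucleate $n$ equally spaced domains at the initial time, where $n$ attains the minimum in \eqref{eq:constants}, and these domains grow at constant speed. If $L/\sqrt T\to\infty$, the energy per unit length is asymptotically
\[
\frac{8\,\alpha^{1/2}}{(1+\alpha^2)\sqrt T}\quad(\kappa=1)\,,\qquad\qquad
\frac{8\,\alpha^{3/2}}{(1+\alpha^2)^{3/2}\sqrt T}\quad(\kappa>1)\,.
\]
In this limit a hard axis of any fixed strength thus saves the factor $\alpha/\sqrt{1+\alpha^2}$.

For fast switching or short wires the mechanism is different. Theorem~\ref{thm:coherent} shows that, for $\kappa=1$, the one-particle protocol of \cite{KBBB} is an exact global minimizer of Problem~\ref{prob} whenever $\alpha T\le1$ or $L\le\pi$. The two theorems together prove a transition from coherent rotation to nucleation. Its exact location is not determined here.

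From the Allen-Cahn literature we take the general form of the answer, and the idea that nucleation is singular in time while propagation is not. The upper bound uses the tilted wall of Schryer and Walker \cite{SW}; that uniaxial walls respond differently to a field is known from \cite{GRS}. The main new difficulty is the lower bound for $\kappa>1$. There precession carries the walls, and one has to show that no configuration, including clusters of unstable walls, profits from it more than Walker's does. We do so by showing that the area swept out on $\Sp$ is negligible. The reason is that parallel transport along a finite energy equilibrium takes values in a finite group.

\section{The controlled Landau-Lifshitz-Gilbert equation}\label{sec:llg}
Unless stated otherwise, constants $C$ depend only on $\alpha$ and $\kappa$. Let ${\mathcal P}={\rm Id}-m\otimes m$, and define
\[
\en:=\tfrac12\bigl(|m_x|^2+\D m\cdot m\bigr)\,,\quad q:=\tfrac12\bigl(|m_x|^2-\D m\cdot m\bigr)\,,\quad j:=m\times m_x\,,\quad E:=\int\en\dd x\,.
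\]
The tangential effective field is
\begin{equation}\label{eq:H}
H:={\mathcal P}(m_{xx}-\D m)=m_{xx}-\D m+2\en\,m\,.
\end{equation}
Since $|{\mathcal P}\ez|^2=1-m_3^2\le\D m\cdot m$, we have $|\partial_xm_3|\le\en$. Here and below, subscripts $1,2,3$ on a continuum field denote components.

A \emph{path} is an $\Sp$-valued map with the regularity required in Problem~\ref{prob}. It is a \emph{reversal path} if it joins $\ez$ to $-\ez$. On the tangent plane, $\Sigma(m)$ is a rotation times $\sqrt{1+\alpha^2}$. Hence the cheapest control which produces a given path is
\begin{equation}\label{eq:u}
u=\frac{\alpha\,m_t-m\times m_t}{1+\alpha^2}-H\,,\qquad\text{and we put}\quad\A(m):=\iint|u|^2\dd x\dd t\,.
\end{equation}
Thus $\Cm(L,T)$ is the infimum of $\A$ over reversal paths. The norm of the path space controls $m$ in $C^0$ and $m_x$ in $L^4$, and $\A$ is continuous in this norm. We may compress time slightly, mollify and normalize. In this way every reversal path is approximated, uniformly and in cost, by reversal paths which are smooth on $\R\times\T_L$ and constant for $t\le0$ and for $t\ge T$. We call these \emph{smooth} reversal paths.

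\subsection{Balance laws}
We remove the precession from the velocity, and introduce the energy source and the area density:
\[
f:=m_t-m\times H\,,\qquad s:=-H\cdot m_t=-H\cdot f\,,\qquad\Omega:=m\cdot(m_x\times m_t)\,.
\]
Since $\Sigma(m)u=f-\alpha H$,
\begin{equation}\label{eq:square}
(1+\alpha^2)|u|^2=|f|^2+\alpha^2|H|^2+2\alpha s=|f+\alpha H|^2+4\alpha s\,,\qquad\text{so that}\quad|u|^2\ge4\gamma s\,.
\end{equation}
Differentiation gives $q_x=H\cdot m_x$ and
\begin{align}
\en_t-(m_x\cdot m_t)_x&=s\,,\label{eq:energy}\\
m_x\cdot u&=\gamma\,m_x\cdot m_t+\frac{\Omega}{1+\alpha^2}-q_x\,,\label{eq:momentum}\\
\partial_tm_3&=f_3+\partial_xj_3\qquad\text{if }\kappa=1\,.\label{eq:spin}
\end{align}
In particular $\frac{\rm d}{{\rm d}t}E=\int s\dd x$, and every reversal path satisfies
\begin{equation}\label{eq:apriori}
4\gamma\max_tE\le\A\,,\qquad\iint\bigl(|f|^2+\alpha^2|H|^2\bigr)\dd x\dd t=(1+\alpha^2)\,\A\,.
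\end{equation}

\subsection{The limit of finite ensembles}
In this subsection, constants may also depend on $L$ and $T$. The discrete energy is $E_N:=\frac h2\sum_i\bigl(h^{-2}|m_{i+1}-m_i|^2+\D m_i\cdot m_i\bigr)$.

\begin{lem}\label{lem:compact}
Let $({\bf m}^N,{\bf u}^N)$ solve the equation in \eqref{eq:sde} with $\nu=0$, for initial data of bounded energy $E_N$ and with $A_N:=h\int_0^T\sum_i|u^N_i|^2\dd t$ bounded. Then a subsequence of the piecewise affine interpolants converges uniformly to a path $m$ with $\A(m)\le\liminf A_N$.
\end{lem}

\begin{proof}
We have $\frac{\rm d}{{\rm d}t}E_N\le h\sum_i\bigl(-\frac\alpha2|m_i\times H_i^N|^2+C|u_i|^2\bigr)$. Hence the interpolants are bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;L^2)$, and the torques $m_i\times H^N_i$ are bounded in $L^2$. Along a subsequence which realizes $\liminf A_N$, the interpolants converge uniformly to some $m$, while torques and controls converge weakly.

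With $j^N_i:=h^{-1}m_i\times(m_{i+1}-m_i)$, the torque equals $h^{-1}(j^N_i-j^N_{i-1})-m_i\times\D m_i$. Its limit is therefore $j_x-m\times\D m$. Thus $j\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)\subset L^4$, and $m_x=j\times m$ shows that $m_{xx}\in L^2$. The equation is linear in the torque and in the control, so it passes to the limit. Weak lower semicontinuity gives the bound on $\A(m)$.
\end{proof}

With ${\bf u}^N=0$ and sampled initial data, the lemma shows that every $m^0\in H^1(\T_L;\Sp)$ is the initial value of a path with $u=0$, on any given time interval.

\begin{thm}\label{thm:limit}
Fix $\alpha,\kappa,L,T$. If $N\to\infty$ and $N^2\nu\to0$, then $V_N^\nu\to\Cm(L,T)$.
\end{thm}

\begin{proof}
\emph{Step 1:} Let $\nu=0$. If we sample a smooth reversal path at the grid points, the tangential discrete control which produces it converges uniformly to \eqref{eq:u}, and the terminal cost is zero. Hence $\limsup V_N^0\le\Cm$. Conversely, bounded cost implies $h\sum_i|m_i(T)+\ez|^2\to0$. The limit in Lemma~\ref{lem:compact} is then a reversal path, and $\liminf V_N^0\ge\Cm$.

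\smallskip\noindent\emph{Step 2:} Let $R_i(t)\in SO(3)$ be the flow of ${\rm d}a=\nu\,a\times\circ\dd W_i$, so that $\mathbb E|R_i(t)-{\rm Id}|^2\le C\nu^2$. A pair $({\bf m},{\bf u})$ solves \eqref{eq:sde} if and only if $\tilde m_i:=R_i^\top m_i$ solves the system without noise for the control
\[
\tilde u_i:=R_i^\top u_i+R_i^\top H_i^N({\bf m})-H_i^N(\tilde{\bf m})\,.
\]
We have $\mathbb E|\tilde u_i-R_i^\top u_i|^2\le CN^4\nu^2$ and $\mathbb E|\tilde m_i-m_i|^2\le C\nu^2$. By Minkowski's inequality, the square roots of the two expected costs differ by at most $CN^2\nu$. The cost of $\tilde{\bf u}$ is at least $V_N^0$ for every realization, and every deterministic $\tilde{\bf u}$ comes from an adapted ${\bf u}$. Therefore $\bigl|\sqrt{V_N^\nu}-\sqrt{V_N^0}\bigr|\le CN^2\nu$.
\end{proof}

\section{Coherent rotation}\label{sec:coherent}
In this section $\kappa=1$. Let $g(\theta):=\sin\theta\cos\theta$, and determine $c>0$ by
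\begin{equation}\label{eq:c}
\int_0^\pi\frac{{\rm d}\theta}{\sqrt{c+\alpha^2g(\theta)^2}}=T\,.
\end{equation}
The one-particle protocol of \cite{KBBB} is the spatially constant reversal path whose polar angles solve $\dot\theta=\sqrt{c+\alpha^2g(\theta)^2}$ and $\dot\phi=-\cos\theta$. It has $|f|=\dot\theta$ and $|H|=|g(\theta)|$. By \eqref{eq:apriori}, its cost is
\[
\Cm_{\tt coh}(L,T)=\frac{L}{1+\alpha^2}\Bigl(2\int_0^\pi\sqrt{c+\alpha^2g(\theta)^2}\dd\theta-cT\Bigr)\,.
\]
We compare it with arbitrary paths by means of two inequalities for the effective field. A bar denotes the mean over $\T_L$. We write $M:=\overline{m_3}$, $z:=m_3-M$ and $S:=1-m_3^2$.

\begin{lem}\label{lem:ineq}
Let $\kappa=1$ and $m\in H^2(\T_L;\Sp)$. Then
\begin{align}
\overline{|H|^2}&\ge M^2\,\overline S-6\,\overline{z^2}&&\text{for every }L>0\,,\label{eq:ineq1}\\
\overline{|H|^2}&\ge2\overline{\en}\,(1-2\overline{\en})&&\text{if }L\le\pi\,.\label{eq:ineq2}
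\end{align}
\end{lem}

\begin{proof}
\emph{Step 1:} Put $r:=|m_x|^2$, $p:=\partial_xm_3$ and $Y:=H-M{\mathcal P}\ez=m_{xx}+rm+z{\mathcal P}\ez$. Then
\[
|H|^2=M^2S+2MY_3+|Y|^2\,,\qquad p_x=Y_3-rm_3-zS\,,\qquad r_x=2(Y\cdot m_x-zp)\,.
\]
Let $a:=2/(2+r)$ and $\eta:=1-a\in[0,1)$, so that $ar=2\eta$ and $a_x=-\frac12a^2r_x$. With $b:=\eta\,{\mathcal P}\ez+a^2p\,m_x$ we obtain
\[
|H|^2-M^2S-2M(ap)_x=|Y|^2+2M\,Y\cdot b+2MzS+4\eta M^2+Mz\,\bigl(4\eta-2\eta S-2a^2p^2\bigr)\,.
\]
Since $a^2p^2\le2\eta$, the last bracket lies in $[-2\eta,4\eta]$. Moreover $|b|^2\le\eta^2(3-2\eta)^2\le2\eta$, whence $|Y|^2+2M\,Y\cdot b\ge-2\eta M^2$. The right-hand side is therefore at least
\[
2MzS+\eta\bigl(2M^2-4|Mz|\bigr)\ge2MzS-2z^2\,.
\]
Taking means and using $\overline{zS}=-\overline{z^2(m_3+M)}$ gives \eqref{eq:ineq1}.

\smallskip\noindent\emph{Step 2:} Let $K:=\overline r$. For $L\le\pi$, Poincar\'e's inequality reads $4\,\overline{|\varphi-\overline\varphi|^2}\le\overline{|\varphi_x|^2}$. Since $\overline j=\overline{(m-\overline m)\times m_x}$, it gives $|\overline j|^2\le K^2/4$, and then $\overline{|j_x|^2}\ge4K-K^2$. Since $|S_x|\le|m_x|$, it also gives $\overline{S^2}\le\overline S^2+K/4$.

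Now $m\times H=j_x+B$ with $B:=m_3\,m\times\ez$. We have $|B|^2=S(1-S)$ and $j\cdot B_x=p^2-m_3^2\,r\le r$. Integration by parts yields
\[
\overline{|H|^2}\ge4K-K^2-2K+\overline S(1-\overline S)-\tfrac14K\ge(\overline S+K)(1-\overline S-K)\,.
\]
This is \eqref{eq:ineq2}, because $2\overline\en=\overline S+K$.
\end{proof}

\begin{thm}\label{thm:coherent}
Let $\kappa=1$. If $\alpha T\le1$, or if $L\le\pi$, then $\Cm(L,T)=\Cm_{\tt coh}(L,T)$.
\end{thm}

\begin{proof}
For a smooth reversal path let $F:=\bigl(\overline{|f|^2}\bigr)^{1/2}$ and $G:=\bigl(\overline{|H|^2}\bigr)^{1/2}$. By \eqref{eq:apriori},
\[
\frac{1+\alpha^2}L\,\A+cT\ge2I\,,\qquad I:=\int_0^TF\sqrt{c+\alpha^2G^2}\dd t\,.
\]
We have to show that $I\ge\int_0^\pi\sqrt{c+\alpha^2g^2}\dd\theta$. By \eqref{eq:spin}, $|\dot M|\le F\,\overline S^{1/2}$, where $\overline S=1-M^2-\overline{z^2}$.

\smallskip\noindent\emph{Step 1:} Let $\alpha T\le1$. Since $g^2\le\frac14$, \eqref{eq:c} implies $c\ge(\pi^2-\frac14)\alpha^2\ge6\alpha^2$. Whenever $|M|<1$, \eqref{eq:ineq1} therefore gives
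\[
c+\alpha^2G^2\ge c\,\bigl(1-\overline{z^2}\bigr)+\alpha^2M^2\,\overline S\ge\overline S\,\Bigl(\frac c{1-M^2}+\alpha^2M^2\Bigr)\,.
\]
Hence $I\ge\int_{-1}^1\bigl(\frac c{1-M^2}+\alpha^2M^2\bigr)^{1/2}\dd M$, and we substitute $M=\cos\theta$.

\smallskip\noindent\emph{Step 2:} Let $L\le\pi$. Write $\sqrt{c+\alpha^2G^2}=\sqrt c+G\,\psi(G)$, where $\psi$ is nonnegative and increasing. From $|\dot M|\le F\sqrt{1-M^2}$ we get $\int_0^TF\dd t\ge\pi$. Moreover $|\frac{\rm d}{{\rm d}t}\overline\en|\le FG$. When $M=0$, Poincar\'e's inequality gives $2\overline\en\ge\overline{(\partial_xm_3)^2}+1-\overline{m_3^2}\ge1$. So $\overline\en$ runs at least twice through $[0,\frac12]$, and \eqref{eq:ineq2} yields
\[
I\ge\pi\sqrt c+2\int_0^{1/2}\psi\Bigl(\sqrt{2\lambda(1-2\lambda)}\Bigr)\dd\lambda\,.
\]
The substitution $\lambda=\frac12\sin^2\theta$ completes the proof.
\end{proof}

\section{Equilibria and parallel transport}\label{sec:equilibria}
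From now on $\kappa\ge1$ is arbitrary. A path of bounded cost and long duration is close to an equilibrium at most times. We therefore study the solutions of $H=0$.

The \emph{parallel transport} along a curve $m:[a,b]\to\Sp$ is the rotation $R(b)$, where $R_x\xi=j\times R\xi$ for all $\xi\in\R^3$ and $R(a)={\rm Id}$. It maps $m(a)$ to $m(b)$. Let ${\mathcal G}$ be the group of the four diagonal matrices in $SO(3)$, and let ${\mathcal Q}:=2\mathbb N_0+2\kappa\mathbb N_0$. The equilibria and their energies are known, see e.g.~\cite{AGM}. We derive them in Hirota's form \cite{Hi}, from which the transport can be read off.

\begin{lem}\label{lem:equilibria}
Let $m:\R\to\Sp$ be a non-constant solution of $H=0$ with $E<\infty$.
\begin{itemize}
\item[i)] If $\kappa=1$, then $m$ joins the two poles $\pm\ez$, $E=2$, and $j_3\equiv0$.
\item[ii)] If $\kappa>1$, then either $m$ joins the two poles and $E\in\{2,2\kappa\}$, or it joins a pole to itself and $E=2+2\kappa$. The parallel transport from $-\infty$ to $+\infty$ belongs to ${\mathcal G}$.
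\end{itemize}
\end{lem}

\begin{proof}
The function $q$ is constant and integrable, hence zero. So $m_x$ is bounded, and $(m,m_x)\to(\pm\ez,0)$ as $x\to-\infty$. After a rotation in ${\mathcal G}$, the limit is $(\ez,0)$. This is a hyperbolic rest point of the equation $H=0$ on the tangent bundle of $\Sp$, with exponents $\pm1,\pm\kappa$. Thus $m$ lies on its two-dimensional unstable manifold.

We parametrize this manifold. For $A_1,A_2\in\R$ let
\[
p_1:=A_1e^x\,,\quad p_2:=A_2e^{\kappa x}\,,\quad\rho:=\frac{1-\kappa}{1+\kappa}\,,\quad\psi_1:=1+{\rm i}\rho\,p_1p_2\,,\quad\psi_2:=p_1+{\rm i}p_2\,,
\]
and $\Delta:=|\psi_1|^2+|\psi_2|^2$. The Hopf map sends $(\psi_1,\psi_2)/\sqrt\Delta$ to the unit vector $m=Z/\Delta$, where
\[
Z=\bigl(2p_1(1+\rho p_2^2),\ 2p_2(1-\rho p_1^2),\ 1-p_1^2-p_2^2+\rho^2p_1^2p_2^2\bigr)\,.
\]
Comparing the coefficients of the monomials in $p_1,p_2$ shows that $Z''\Delta-2Z'\Delta'+Z\Delta''=\Delta\,\D Z$. This is the equation $m_{xx}-\D m=-2(\log\Delta)''m$. Hence $H=0$ and $\en=(\log\Delta)''$. The map $(A_1,A_2)\mapsto(m,m_x)(0)$ is an immersion at the origin, and the family is invariant under translations. So it covers the unstable manifold.

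The claims on the end points and on $E=\lim_{x\to\infty}\Delta'/\Delta$ are now immediate. For $\kappa=1$ we have $\rho=0$, the curve lies in a plane through $\ez$, and $j_3=0$.

Finally, the matrix in $SU(2)$ with first column $(\psi_1,\psi_2)/\sqrt\Delta$ covers a rotation which maps $\ez$ to $m$. Its angular velocity is orthogonal to $m$, because
\[
{\rm Im}\bigl(\overline{\psi_1}\psi_1'+\overline{\psi_2}\psi_2'\bigr)=\bigl(\rho(1+\kappa)+\kappa-1\bigr)p_1p_2=0\,.
\]
This rotation is therefore the parallel transport from $-\infty$. If $\kappa>1$, the column tends to $(0,\pm1)$, $(0,\pm{\rm i})$ or $(\pm{\rm i},0)$ as $x\to\infty$. These limits cover the half turns about the coordinate axes.
\end{proof}

\begin{lem}\label{lem:almost}
Let $m^k\in H^2([a_k,b_k];\Sp)$ have bounded energies $E_k$. Assume that $\|H\|_{L^2(a_k,b_k)}\to0$, and that $\en\to0$ at both end points. Then:
\begin{itemize}
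\item[i)] Every limit point of $E_k$ belongs to ${\mathcal Q}$. If $m^k(a_k)=m^k(b_k)$, it belongs to $\{0\}\cup[4,\infty)$, and even to $4\mathbb N_0$ in case $\kappa=1$.
\item[ii)] $\int|q|\dd x\to0$. If $\kappa=1$, also $\int|j_3|\dd x\to0$.
\item[iii)] If $\kappa>1$, the parallel transport $R_k$ along $m^k$ satisfies $\dist(R_k,{\mathcal G})\to0$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to argue along subsequences.

\smallskip\noindent\emph{Step 1:} From $q_x=H\cdot m_x$ we get $\sup|q|\to0$, so $m^k_x$ is uniformly bounded. Let $U_k:=\{x:\D m^k\cdot m^k\ge\frac18\}$ and $x_k\in U_k$. By continuous dependence for the differential equation \eqref{eq:H}, the distance of $x_k$ from both end points tends to infinity. A subsequence of $m^k(x_k+\cdot)$ converges in $C^1_{\rm loc}(\R)$ to an equilibrium as in Lemma~\ref{lem:equilibria}, whose energy is at least $2$. We repeat this extraction. Since $E_k$ is bounded, we arrive at finitely many such sequences $x_k^1<\dots<x_k^P$, $P\ge0$, whose mutual distances diverge and from which $U_k$ stays at bounded distance.

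\smallskip\noindent\emph{Step 2:} Remove the intervals $[x_k^i-r,x^i_k+r]$, with $r$ large. For large $k$, on each remaining interval $I$ we have $\D m\cdot m\le\frac18$ and $2\en\le\frac12$. Multiplying \eqref{eq:H} by $m_\perp:=(m_1,m_2,0)$ gives
\[
\int_I\en\dd x\le\int_I\Bigl(|\partial_xm_\perp|^2+\frac12\D m\cdot m\Bigr)\dd x\le\bigl[m_\perp\cdot\partial_xm_\perp\bigr]_{\partial I}+\|H\|_{L^2}\|m_\perp\|_{L^2}\,.
\]
The right-hand side tends to zero when first $k\to\infty$ and then $r\to\infty$. Note that $|q|,|j_3|\le\en$, and that $m_3$ does not change sign on $I$. Hence i) and ii) follow from Lemma~\ref{lem:equilibria}; if the end values agree, an even number of the limit equilibria join different poles.

For iii), we use near each pole the frame obtained by transport along meridians. Its connection form is smooth and vanishes at the pole. In this frame the transport along $I$ is thus a rotation by an angle at most $C\int_I|m_\perp||m_x|\dd x\le C\int_I\en\dd x$. The end values on $I$ tend to the pole, so this transport tends to the identity. Consequently $R_k$ converges to the product of the transports along the $P$ equilibria, which lies in ${\mathcal G}$.
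\end{proof}

\section{Sharp-interface limit of the control energy}\label{sec:sharp}
Let $m^k$ be smooth reversal paths with durations $T_k\to\infty$, on rings of arbitrary lengths. We regard them as maps on $\R\times\R$, and usually omit the index $k$. Put $\eps:=T_k^{-1/2}$, and introduce the macroscopic variables $(\tau,y):=(\eps^2t,\eps x)$. For a function $F(t,x)$, let $[F]$ be the image of the measure $F\dd x\dd t$ in the $(\tau,y)$-plane. Then
\[
[F_t]=\eps^2\partial_\tau[F]\,,\qquad[F_x]=\eps\,\partial_y[F]\,.
\]
The densities $|m_t|^2$, $|f|^2$ and $|s|$ are bounded by multiples of ${\mathfrak d}:=|u|^2+|H|^2$. We assume that for every bounded interval $I$,
\begin{equation}\label{eq:local}
\sup_k\Bigl([{\mathfrak d}](\R\times I)+\max_t\int_{I/\eps}\en\dd x\Bigr)<\infty\,.
\end{equation}
Convergence of measures is understood against continuous functions with compact support.

\begin{prop}\label{prop:sharp}
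Assume \eqref{eq:local}. Along a subsequence,
\[
\eps^2[\en]\to\mu=\mu_\tau\dd\tau\,,\qquad-\eps[m_x\cdot m_t]\to v\mu\,,\qquad[s]\to\sigma\,,\qquad[|u|^2]\to{\sf a}\,,
\]
and $m_3(\tau/\eps^2,y/\eps)$ converges in $L^1_{\rm loc}$ to some $\chi\in BV_{\rm loc}(\R^2;\{-1,1\})$. The limits satisfy
\begin{equation}\label{eq:transport}
\partial_\tau\mu+\partial_y(v\mu)=\sigma\,,\qquad|\partial_y\chi|\le\mu\,,\qquad\partial_\tau\chi+v\,\partial_y\chi=0\,.
\end{equation}
Put $\bar\mu:=\mu$ if $\kappa=1$, and $\bar\mu:=|\partial_y\chi|$ if $\kappa>1$. Then $\partial_\tau\chi=w\bar\mu$ for a function $w$, and
\begin{equation}\label{eq:lower}
{\sf a}\ge4\gamma\,\sigma^++\beta\,w^2\bar\mu\,.
\end{equation}
If $\kappa=1$ and \eqref{eq:lower} is an equality, then $|v|\le|w|$ holds $\mu$-a.e.
\end{prop}

\begin{proof}
There are five steps, in which we pass to subsequences without relabeling. Constants may depend on the bounds in \eqref{eq:local}.

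\smallskip\noindent\emph{Step 1: Compactness.} For $\zeta\in C^1_c(\R)$, the functions $\tau\mapsto\int\zeta(\eps x)\,\en(\tau/\eps^2,x)\dd x$ are bounded in $BV(\R)$, by \eqref{eq:energy} and \eqref{eq:local}. By Helly's theorem, the rescaled energy measures converge for every $\tau$ to a measure $\mu_\tau$.

By \eqref{eq:local}, the functions $\tau\mapsto\int_{I/\eps}|H(\tau/\eps^2,x)|^2\dd x$ and $(\tau,y)\mapsto\en(\tau/\eps^2,y/\eps)$ tend to zero in $L^1_{\rm loc}$. We may assume that they do so a.e. Then, for a.e.\ $\tau$ and a.e.\ $a<b$, Lemma~\ref{lem:almost} applies to $m(\tau/\eps^2,\cdot)$ on $[a/\eps,b/\eps]$. Hence, for a.e.\ $\tau$, the measure $\mu_\tau$ is a locally finite sum of atoms with masses in ${\mathcal Q}$. By dominated convergence,
\begin{equation}\label{eq:equi}
\eps^2[|q|]\to0\,,\quad\eps^2[|m_x|^2]\to\mu\,,\quad\eps^2[\D m\cdot m]\to\mu\,,\quad\text{and}\quad\eps^2[|j_3|]\to0\ \text{ if }\kappa=1\,.
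\end{equation}
The Cauchy-Schwarz inequality and differentiation of measures now give the following principle.
\begin{itemize}
\item[(CS)] Let $\xi=m_x$ or $\xi={\mathcal P}\ez$, and let $B$ be vector fields with $[|B|^2]\to{\sf b}$. Then every limit of $\eps[\xi\cdot B]$ has the form $\lambda\mu$ with $\lambda^2\le{\rm d}{\sf b}/{\rm d}\mu$.
\end{itemize}
With $\xi=m_x$ and $B=m_t$ this defines $v$, and \eqref{eq:energy} gives the first equation in \eqref{eq:transport}. The rescaled function $m_3$ has the derivatives $\eps[{\mathcal P}\ez\cdot m_t]$ and $\eps^2[\partial_xm_3]$. So it is bounded in $BV_{\rm loc}$, and its limit satisfies $\chi^2=1$, $|\partial_y\chi|\le\mu$ and $\partial_\tau\chi\ll\mu$.

\smallskip\noindent\emph{Step 2: The measure $\sigma$ is singular to $\mu$.} Write $\sigma=\sigma_\tau\dd\tau+\sigma^{\rm s}$, where $\sigma^{\rm s}$ is carried by a Lebesgue null set of times. Consider the countably many trapezoidal functions $\zeta(y)$ of height one with rational vertices. Each function $\tau\mapsto\mu_\tau(\zeta)$ has bounded variation, and its approximate derivative equals $\sigma_\tau(\zeta)+\int\zeta'v\dd\mu_\tau$ a.e.

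Consider those times at which $\mu_\tau$ does not charge the two closed ramps of $\zeta$. There the last integral vanishes, and $\mu_\tau(\zeta)$ lies a.e.\ in the countable set ${\mathcal Q}$. Approximate derivatives vanish a.e.\ on level sets, so $\sigma_\tau(\zeta)=0$ at almost all such times. (The corners of $\zeta$ may be rounded within the ramps, to make it an admissible test function.) Letting the ramps shrink, we find for a.e.\ $\tau$ that $\sigma_\tau((a,b))=0$ whenever $a$ and $b$ are not atoms of $\mu_\tau$. Hence $\sigma=\sigma^{\rm s}\perp\mu$.

By \eqref{eq:square} we have ${\sf a}\ge4\gamma\sigma^+$. To obtain \eqref{eq:lower}, it therefore remains to prove that ${\sf a}\ge\beta w^2\bar\mu$.

\smallskip\noindent\emph{Step 3: The jumps of $\chi$ move with velocity $v$.} For $\zeta\in C^1_c(\R)$ let $\Psi(\tau,y):=\int_{-\infty}^y\zeta\dd\mu_\tau$. The first equation in \eqref{eq:transport} gives
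\[
\partial_y\Psi=\zeta\mu\,,\qquad\partial_\tau\Psi=-\zeta v\mu+{\sf r}\,,\qquad|{\sf r}|\le\varrho({\rm d}\tau)\otimes{\rm d}y\,,
\]
where $\varrho$ is the time marginal of the finite measure $|\zeta\sigma+\zeta'v\mu|$. The set $\{(\tau,y):\mu_\tau(\{y\})>0\}$ carries $\mu$, and hence $|D\chi|$. It is $|{\sf r}|$-null, because its time slices are countable. On this set, $D\Psi=\zeta\,(-v,1)\,\mu$.

The restriction of the derivative of a $BV$ function to a countably rectifiable set of codimension one is parallel to the normal of that set \cite[Theorem~3.77]{AFP}. We apply this to $\Psi$ and to the reduced boundary of $\{\chi=1\}$. Since $\zeta$ is arbitrary, $D\chi$ is parallel to $(-v,1)$. This is the last equation in \eqref{eq:transport}.

\smallskip\noindent\emph{Step 4: The uniaxial case.} Let $\kappa=1$. Let $F^2$ and $G^2$, with $F,G\ge0$, be the densities with respect to $\mu$ of the limits of $[|f|^2]$ and $[|H|^2]$. By \eqref{eq:square} and Step~2,
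\[
\frac{{\rm d}{\sf a}}{{\rm d}\mu}=\beta\,\bigl(F^2+\alpha^2G^2\bigr)\,.
\]
By \eqref{eq:equi}, $\eps[\partial_xj_3]=\partial_y\,\eps^2[j_3]\to0$ in distributions. Thus \eqref{eq:spin} gives $\partial_\tau\chi=\lim\eps[{\mathcal P}\ez\cdot f]$, and (CS) yields $|w|\le F$. This proves \eqref{eq:lower}. Since $m_t=f+m\times H$, (CS) also yields $|v|\le F+G$. In case of equality in \eqref{eq:lower} we have $G=0$ and $F=|w|$, so that $|v|\le|w|$.

\smallskip\noindent\emph{Step 5: The case of a hard axis.} Let $\kappa>1$. We claim that
\begin{equation}\label{eq:area}
\eps[\Omega]\to0\,.
\end{equation}
Suppose that this holds. Then \eqref{eq:momentum} and \eqref{eq:equi} give $\eps[m_x\cdot u]\to-\gamma v\mu$. By (CS), ${\sf a}\ge\gamma^2v^2\mu\ge\beta v^2|\partial_y\chi|$, and Step~3 shows that $\partial_\tau\chi=w|\partial_y\chi|$ with $|w|=|v|$. So only \eqref{eq:area} remains to be proved.

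By \eqref{eq:local}, we may assume that $\eps[\Omega]$ and $\eps[|\Omega|]$ converge, and that $\int|m_t(t,y/\eps)|^2\dd t\to0$ for a.e.\ $y$. It suffices to show that $\eps[\Omega]([\tau_1,\tau_2]\times[a,b])\to0$ for a.e.\ $a<b$ and all $\tau_1<\tau_2$.

Put $x_1:=a/\eps$ and $x_2:=b/\eps$. Let $R(t,x)$ be the parallel transport along $m(t,\cdot)$ from $x_1$ to $x$, and define $\omega(t,x)$ by $R_t\xi=\omega\times R\xi$. Equality of the mixed derivatives of $R$ gives $\omega_x=j_t+j\times\omega$, that is,
\[
\partial_x(\omega-m\times m_t)=j\times(\omega-m\times m_t)-\Omega\,m\,.
\]
Since $\omega(x_1)=0$ and $R(x)m(x_1)=m(x)$, variation of constants yields
\begin{equation}\label{eq:holonomy}
\omega(x_2)=(m\times m_t)(x_2)-R(x_2)\,(m\times m_t)(x_1)-\Bigl(\int_{x_1}^{x_2}\Omega\dd x\Bigr)\,m(x_2)\,.
\end{equation}
Consider the curve $\Gamma(t):=\bigl(R(t,x_2),m(t,x_2)\bigr)$ in the compact manifold $SO(3)\times\Sp$. Let $\vartheta$ be the smooth one-form on this manifold given by the scalar product of the angular velocity of the first component with the second component. By \eqref{eq:holonomy}, \eqref{eq:local} and $|\Omega|\le|m_x||m_t|$,
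\[
\vartheta(\dot\Gamma)=-\int_{x_1}^{x_2}\Omega\dd x\,,\qquad\sup_k\int_\R|\dot\Gamma|^2\dd t<\infty\,.
\]
The set ${\mathcal Z}:={\mathcal G}\times\{\pm\ez\}$ is finite. Hence there is a smooth function $\varphi$ with ${\rm d}\varphi=\vartheta$ at each point of ${\mathcal Z}$, and then $|\vartheta-{\rm d}\varphi|\le C\dist(\cdot,{\mathcal Z})$. Consequently,
\[
\eps\,\Bigl|\int_{\tau_1/\eps^2}^{\tau_2/\eps^2}\vartheta(\dot\Gamma)\dd t\Bigr|\le2\eps\max|\varphi|+C\Bigl(\int_{\tau_1}^{\tau_2}\dist\bigl(\Gamma(\tau/\eps^2),{\mathcal Z}\bigr)^2\dd\tau\Bigr)^{1/2}\Bigl(\int_\R|\dot\Gamma|^2\dd t\Bigr)^{1/2}\,.
\]
By Step~1 and Lemma~\ref{lem:almost}\,iii), the distance tends to zero for a.e.\ $\tau$. Dominated convergence gives \eqref{eq:area}.
\end{proof}

\section{Optimal switching of long wires}\label{sec:long}
We first construct a control on a ring of length $\Lambda$ which nucleates one domain, expands it, and lets its two walls annihilate. We then verify that periodic repetition of this control is asymptotically optimal.

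\subsection{Nucleation and annihilation}
The following lemma uses the time reversal familiar from large deviation theory; cf.~\cite{KRV}.

\begin{lem}\label{lem:relax}
For every sufficiently small $\delta>0$ there exist $\Lambda_\delta$ and $T_\delta$ with the following property. Let $\Lambda\ge\Lambda_\delta$, and let $m^0\in H^1(\T_\Lambda;\Sp)$ satisfy $E(m^0)\le4-\delta$ and $\pm\int m_3^0\dd x\ge\Lambda/2$. Then there are paths of duration $T_\delta$ from $m^0$ to $\pm\ez$ with $\A\le C\delta$, and from $\pm\ez$ to $m^0$ with $\A\le16\gamma+C\delta$.
\end{lem}

\begin{proof}
\emph{Step 1:} There is $c_\delta>0$ such that, on all sufficiently long rings, $\delta\le E\le4-\delta$ implies $\|H\|_{L^2}\ge c_\delta$. Otherwise we could cut a sequence of rings at points where $\en\le4/\Lambda$, and contradict Lemma~\ref{lem:almost}\,i).

Follow a path with $u=0$ from $m^0$. Along it, $\frac{\rm d}{{\rm d}t}E=-\alpha\|H\|^2_{L^2}=-\gamma\|m_t\|_{L^2}^2$. Hence at time $t_1:=4/(\alpha c_\delta^2)$ we have $E\le\delta$ and $\|m(t_1)-m^0\|^2_{L^2}\le4t_1/\gamma$. The first bound gives $\|m_\perp(t_1)\|_{H^1}^2+\|m_\perp(t_1)\|^2_{L^\infty}\le C\delta$. If $\Lambda$ is large, the second bound shows that the nearby pole is $\pm\ez$.

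We continue for one unit of time with
\[
m_\perp(t_1+t):=(1-t)\,e^{t\partial_x^2}m_\perp(t_1)\,,\qquad m_3:=\pm\sqrt{1-|m_\perp|^2}\,.
\]
Here $|u|\le C\bigl(|\partial_tm_\perp|+|\partial_x^2m_\perp|+|\partial_xm_\perp|^2+|m_\perp|\bigr)$. The energy estimate for the heat equation and the inequality $\|\varphi_x\|^2_{L^4}\le3\|\varphi\|_{L^\infty}\|\varphi_{xx}\|_{L^2}$ show that this costs at most $C\delta$. Put $T_\delta:=t_1+1$.

\smallskip\noindent\emph{Step 2:} Let ${\tt S}:={\rm diag}(1,-1,1)$. Let $m$ be the path from Step~1 which starts at ${\tt S}m^0$, and put $\tilde m(t):={\tt S}m(T_\delta-t)$. Since ${\tt S}$ reverses cross products and commutes with $\D$, we have $\tilde f=-{\tt S}f$ and $\tilde H={\tt S}H$. Then \eqref{eq:square} gives $\A(\tilde m)=\A(m)+4\gamma E(m^0)$.
\end{proof}

\subsection{Propagation}

\begin{lem}\label{lem:upper}
If $\Lambda,T\to\infty$ and $\Lambda^2/T$ stays bounded, then $\Cm(\Lambda,T)\le16\gamma+\beta\Lambda^2/T+o(1)$.
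\end{lem}

\begin{proof}
Define $X$ on $[0,\Lambda/2]$ by $X(0)=\frac12$ and $X'(x)=\min\{x,1,\Lambda/2-x\}$. Thus $X(x)=x$ on $[1,\Lambda/2-1]$. Fix a large $\xi_0\ge2$. For $\xi_0\le\xi\le\Lambda/2-\xi_0$ and an angle $\phi$, let
\[
m^\xi(x):=(\cos\phi\,\sech z,\ \sin\phi\,\sech z,\ \tanh z)\,,\qquad z:=X(|x|)-\xi\,,\quad|x|\le\Lambda/2\,.
\]
This is a $C^{1,1}$-map on $\T_\Lambda$ with walls at $\pm\xi$.

\smallskip\noindent\emph{Step 1:} Put $\eta_1:=e^{1-2\xi}$ and $\eta_2:=e^{1+2\xi-\Lambda}$, so that $\eta_i\le e^{-3}$. For $\phi=0$, the bound $\sech^2z\le4e^{-2|z|}$ gives
\[
E(m^\xi)=2\int_0^{\Lambda/2}\sech^2z\,\Bigl(X'+\frac12(1-X')^2\Bigr)\dd x\le4-4\sum_{i=1}^2\eta_i\Bigl(\frac1{1+\eta_i}-\frac e3\Bigr)\,.
\]
At the two extreme values of $\xi$, this is at most $4-2\delta$ with $\delta:=\frac15e^{-2\xi_0}$. The tilt $\phi$ adds at most $C\phi^2$. We choose
\[
c:=\frac{\Lambda}{2(T-2T_\delta)}\,,\qquad\phi:=0\quad(\kappa=1)\,,\qquad\phi:=\frac{c}{(1+\alpha^2)(\kappa^2-1)}\quad(\kappa>1)\,.
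\]
Both $c$ and $\phi$ tend to zero. For large $\Lambda$ and $T$, Lemma~\ref{lem:relax} therefore joins $\ez$ to $m^{\xi_0}$, and $m^{\Lambda/2-\xi_0}$ to $-\ez$. The total time is $2T_\delta$, and the total cost is at most $16\gamma+C\delta$.

\smallskip\noindent\emph{Step 2:} In between we follow $m^{\xi(t)}$, where $\dot\xi=c+r$ and $r:=e^{-\xi}+e^{\xi-\Lambda/2}$. This takes at most the time $T-2T_\delta$; any time left over is spent at $-\ez$. Where $X'\ne1$, we have $|u|\le Cr$. Elsewhere, with ${\bf e}_\phi:=(-\sin\phi,\cos\phi,0)$,
\[
m_t=-\dot\xi\,m_z\,,\qquad m\times m_z=-\sech z\;{\bf e}_\phi\,,\qquad H=-(\kappa^2-1)\,m_2\,{\mathcal P}{\bf e}_2\,.
\]
Hence \eqref{eq:u} becomes
\[
u=-\gamma c\,m_z+\Bigl((\kappa^2-1)\phi-\frac c{1+\alpha^2}\Bigr)\sech z\;{\bf e}_\phi+{\mathcal O}\bigl((c^2+r)\sech z\bigr)\,.
\]
For both choices of $\phi$, the sum of the first two terms has length $\sqrt\beta\,c\,\sech z$. Thus $\|u\|_{L^2}\le2\sqrt\beta\,c+Cc^2+Cr$, and this part of the path costs
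\[
\int_{\xi_0}^{\Lambda/2-\xi_0}\frac{\|u\|^2_{L^2}}{c+r}\dd\xi\le\int_{\xi_0}^{\Lambda/2-\xi_0}\Bigl(\frac{(2\sqrt\beta\,c+Cc^2)^2}{c}+Cr\Bigr)\dd\xi\le\frac{\beta\Lambda^2}T+o(1)+Ce^{-\xi_0}\,.
\]
Since $\xi_0$ may be taken arbitrarily large, the lemma follows.
\end{proof}

\subsection{Verification of optimality}
Recall $\gamma$, $\beta$ and $\Phi$ from \eqref{eq:constants}.

\begin{thm}\label{thm:main}
Fix $\alpha>0$ and $\kappa\ge1$.
\begin{itemize}
\item[i)] As $\min\{L,T\}\to\infty$,
\[
\frac{\Cm(L,T)}{\Phi(L/\sqrt T)}\to1\,.
\]
\item[ii)] Let $T_k\to\infty$ and $L_k/\sqrt{T_k}\to\ell\in(0,\infty)$. Let $m^k$ be reversal paths on $[0,T_k]\times\T_{L_k}$ with $\A(m^k)-\Cm(L_k,T_k)\to0$. Then there are a subsequence, a point $y_0$, and an integer $n$ attaining the minimum $\Phi(\ell)$, such that in $L^1_{\rm loc}([0,1]\times\R)$
\[
m_3^k\bigl(T_k\tau,\sqrt{T_k}\,y\bigr)\to\begin{cases}-1&\text{if }\dist\bigl(y,y_0+\frac\ell n\mathbb Z\bigr)<\frac{\ell\tau}{2n}\,,\\+1&\text{otherwise}\,.\end{cases}
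\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: The upper bound.} Let $n$ attain the minimum $\Phi(L/\sqrt T)$, and let $n_*:=L\sqrt{\beta/(16\gamma T)}$. Then $n_*/2\le n\le n_*+1$. Hence $\Lambda:=L/n\to\infty$, and $\Lambda^2/T$ is bounded. Periodic repetition and Lemma~\ref{lem:upper} give
\[
\Cm(L,T)\le n\,\Cm(\Lambda,T)\le\bigl(1+o(1)\bigr)\,\Phi\bigl(L/\sqrt T\bigr)\,.
\]

For the remaining claims it suffices to consider smooth reversal paths $m^k$ such that $L_k,T_k\to\infty$, the ratio $\A(m^k)/\Phi(\eps L_k)$ has a finite limit, and $\eps L_k\to\ell\in[0,\infty]$. Here $\eps=T_k^{-1/2}$. Note that $\Phi$ is continuous, $\Phi(0)=16\gamma$, and $\Phi(\ell)/\ell\to8\sqrt{\beta\gamma}$ as $\ell\to\infty$.

\smallskip\noindent\emph{Step 2: The case $\ell=0$.} At some time, $m_3$ has mean zero. At that time, integrating $(\max m_3-m_3)(1+m_3)\ge0$ gives $\max m_3\ge L^{-1}\int m_3^2\dd x\ge1-2E/L$. The same bound holds for $-\min m_3$. Hence $E\ge\int|\partial_xm_3|\dd x\ge4-8E/L$, and \eqref{eq:apriori} gives $\liminf\A\ge16\gamma$.

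\smallskip\noindent\emph{Step 3: The case $0<\ell<\infty$.} By \eqref{eq:apriori}, Proposition~\ref{prop:sharp} applies. The limits are $\ell$-periodic in $y$, and we regard them as defined on $\R\times\T_\ell$. The limit measures are supported in $\{0\le\tau\le1\}$, and $\lim\A={\sf a}(\R\times\T_\ell)$.

Write $\bar\mu=\bar\mu_\tau\dd\tau$. Then $\bar\mu_\tau(\T_\ell)\in4\mathbb N_0$ for a.e.\ $\tau$. For $\kappa>1$ this holds because $\chi(\tau,\cdot)$ has an even number of jumps. For $\kappa=1$ it follows from Lemma~\ref{lem:almost}\,i), applied to one period. Define the integer $n$ by $4n:=\esssup_\tau\bar\mu_\tau(\T_\ell)$. By \eqref{eq:transport},
\begin{equation}\label{eq:count}
4n\le\esssup_\tau\mu_\tau(\T_\ell)\le\sigma^+(\R\times\T_\ell)\,.
\end{equation}
Since $\chi=1$ for $\tau<0$ and $\chi=-1$ for $\tau>1$,
\begin{equation}\label{eq:speed}
(2\ell)^2=\Bigl(\int w\dd\bar\mu\Bigr)^2\le4n\int w^2\dd\bar\mu\,.
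\end{equation}
In particular $n\ge1$, and \eqref{eq:lower} gives $\lim\A\ge16\gamma n+\beta\ell^2/n\ge\Phi(\ell)$.

\smallskip\noindent\emph{Step 4: The case $\ell=\infty$.} We localize with the weight $\zeta(y):=\sech(y/K)$, where $K\ge1$ is large. It satisfies $|\zeta'|\le\zeta/K$. Averaging over translations in $x$ shows that, after translating $m^k$,
\begin{equation}\label{eq:window}
A_k:=\int_0^{T_k}\!\!\int_\R\zeta(\eps x)\,|u|^2\dd x\dd t\le\frac{\A(m^k)}{\eps L_k}\int_\R\zeta\dd y\,.
\end{equation}
The right-hand side is bounded, so we may assume that $A_k\to A$.

Let $B_k$ be the same weighted integral of ${\mathfrak d}$, and let $E_\zeta(t):=\int_\R\zeta(\eps x)\,\en\dd x$. We test \eqref{eq:energy} with $\zeta(\eps x)$ and use $\eps|m_x||m_t|\le\eps^2\en+C{\mathfrak d}$. Gronwall's lemma gives $\max_tE_\zeta\le CB_k$. Since $E_\zeta(0)=E_\zeta(T_k)=0$, it follows that
\[
\eps\iint\zeta(\eps x)\,|m_x||m_t|\dd x\dd t\le CB_k\,,\qquad\Bigl|\iint\zeta(\eps x)\,s\dd x\dd t\Bigr|\le\frac{CB_k}K\,.
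\]
By \eqref{eq:square}, $\alpha^2|H|^2\le(1+\alpha^2)|u|^2-2\alpha s$. Hence $B_k\le CA_k+CB_k/K$, and $B_k\le CA_k$ for large $K$. Thus \eqref{eq:local} holds.

The weight $\zeta$ is integrable for all limit measures in Proposition~\ref{prop:sharp}, with $\int\zeta\dd{\sf a}\le A$ and $\int\zeta|v|\dd\mu\le CA$. Put $E_*:=\esssup_\tau\int\zeta\dd\mu_\tau$. In place of \eqref{eq:count} and \eqref{eq:speed} we obtain
\[
E_*\le\int\zeta\dd\sigma^++\frac{CA}K\,,\qquad\Bigl(2\int_\R\zeta\dd y\Bigr)^2\le E_*\int\zeta w^2\dd\bar\mu\,.
\]
Now \eqref{eq:lower} yields
\[
\Bigl(1+\frac CK\Bigr)A\ge4\gamma E_*+\frac{4\beta}{E_*}\Bigl(\int_\R\zeta\dd y\Bigr)^2\ge8\sqrt{\beta\gamma}\int_\R\zeta\dd y\,.
\]
We combine this with \eqref{eq:window} and let $K\to\infty$. This gives $\lim\A(m^k)/(\eps L_k)\ge8\sqrt{\beta\gamma}$, and completes the proof of i).

\smallskip\noindent\emph{Step 5: The optimal paths.} In the situation of ii) we have $\lim\A=\Phi(\ell)$. So the integer $n$ from Step~3 attains the minimum, and \eqref{eq:lower}, \eqref{eq:count} and \eqref{eq:speed} are equalities. From \eqref{eq:speed} we get $\bar\mu_\tau(\T_\ell)=4n$ for a.e.\ $\tau\in(0,1)$, and $w\equiv-c$ with $c:=\ell/(2n)$. From \eqref{eq:count} we then get $\mu=\bar\mu$. Moreover, $\sigma^+$ has total mass $4n$, and $\sigma([0,\tau]\times\T_\ell)=4n$ for a.e.\ $\tau\in(0,1)$. Hence on $\{\tau<1\}$ we have $\sigma=\delta_0\otimes\sigma_0$, where $\sigma_0\ge0$ has mass $4n$.

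We also have $\mu=|\partial_y\chi|$. For $\kappa>1$ this is the identity $\mu=\bar\mu$. For $\kappa=1$, the last assertion of Proposition~\ref{prop:sharp} gives $c\mu=|\partial_\tau\chi|=|v|\,|\partial_y\chi|\le c\,|\partial_y\chi|\le c\mu$.

Now $v\,\partial_y\chi=-\partial_\tau\chi=c\,|\partial_y\chi|$ shows that $v\mu=c\,\partial_y\chi$. The first equation in \eqref{eq:transport} therefore becomes the wave equation
\[
\partial_\tau^2\chi-c^2\partial_y^2\chi=-c\,\delta_0\otimes\sigma_0\quad(\tau<1)\,,\qquad\chi=1\quad(\tau<0)\,.
\]
We extend $\sigma_0$ periodically to $\R$. By d'Alembert's formula, $\chi(\tau,y)=1-\frac12\sigma_0\bigl((y-c\tau,y+c\tau)\bigr)$ for $0<\tau<1$. Since $\chi=\pm1$, almost every interval shorter than $2c=\ell/n$ has $\sigma_0$-measure $0$ or $4$. Thus $\sigma_0$ has $n$ atoms of mass $4$ per period, at mutual distances at least $\ell/n$. They are equally spaced, which proves ii).
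\end{proof}

\begin{rem}
By \eqref{eq:apriori}, every spatially constant reversal path costs at least $2\gamma L$. By Theorem~\ref{thm:main}, $\Cm(L,T)=o(L)$ as $\min\{L,T\}\to\infty$. So coherent rotation, which is optimal under the hypotheses of Theorem~\ref{thm:coherent}, loses an unbounded factor in this limit. The limits in Theorem~\ref{thm:main} are taken for fixed $\alpha$ and $\kappa$, and no uniformity as $\alpha\to0$ or $\kappa\to1$ is asserted.
\end{rem}

\begin{rem}
For $\nu>0$, the Hopf-Cole representation of \cite{JMPS} states that
\[
\exp\bigl(-b\,V_N^\nu\bigr)=\mathbb E\Bigl[\exp\Bigl(-\frac b2\sum_{i=1}^N|m_i(T)+\ez|^2\Bigr)\Bigr]\,,\qquad b:=\frac{1+\alpha^2}{2h\nu^2}\,,
\]
where ${\bf m}$ solves \eqref{eq:sde} with ${\bf u}=0$. Let first $N\to\infty$ with $N^2\nu\to0$, and then $L,T\to\infty$. By Theorems~\ref{thm:limit} and \ref{thm:main}, this expectation equals $\exp\bigl(-(1+o(1))\,b\,\Phi(L/\sqrt T)\bigr)$. In this regime we thus obtain the sharp exponential rate of the quantity which is sampled by the Monte-Carlo method of \cite{JMPS}.
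\end{rem}

\end{document}
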